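# Hypothesis Transfer with Log-Concave Posteriors: Leave-One-Out Attains the Test-Set Rate for Bounded Exp-Concave Training Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Leave-One-Out (LOO) bound of Kuzborskij and Orabona for Hypothesis Transfer Learning deteriorates as the regularization parameter $\lambda$ decreases. It is also tied to the square loss and to a quadratic regularizer. We remove these three limitations for learners that use the Gibbs posterior of the regularized objective in place of its minimizer. Assume that the prior is log-concave and that the training loss is bounded and exp-concave on its support. Then the training set, reweighted by the LOO importance weights, estimates the risk of a single posterior draw at the rate of an independent test set of the same size $m$. The result has exponential tails, and its constant depends only on the range and curvature of the training loss. It holds for every distribution, dimension and bounded evaluation loss, including classification error without a margin condition. For least squares transfer over a class with bounded predictions, the LOO error of the posterior mean converges at rate $\mathcal O(m^{-1/2})$ uniformly in $\lambda$, and a good source accelerates it. For unconstrained Regularized Least Squares with Gaussian posterior noise, we prove a one-sided bound for truncated losses that holds for every $\lambda>0$ and for unbounded data.

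## 1. Description of the Problem

In Hypothesis Transfer Learning (HTL), a learner receives a source hypothesis $f'$ and a sample $S=(z_1,\dots,z_m)$, where the $z_i=(x_i,y_i)$ are i.i.d. from $\mu$. Kuzborskij & Orabona (2013) fit the residuals $y_i-f'(x_i)$ by Regularized Least Squares (RLS), truncate the fit, and add it to $f'$. Their Correction bounds the gap between the square risk $R_\mu$ and the LOO error at rate $m^{-1/2}\lambda^{-3/4}$, and asks for

$$R_\mu(f_S)\le \hat R^{\rm loo}(f_S)+\mathcal O\left(\sqrt{\frac{R_\mu(f')}{m\lambda}}\right).\tag{1}$$

The question behind (1) is whether LOO can replace a test set, which is expensive when target data are scarce. A test set of size $m$ estimates a risk $R$ to within about $\sqrt{R/m}$, for any bounded loss and however much the learner overfits. Even (1) falls short of this, since it does not tend to zero at $\lambda=1/m$.

Bounds based on uniform stability (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026) vanish only when the training error is itself close to the risk. The same is true of PAC-Bayes bounds on the generalization gap (Catoni, 2007) and of the HTL bounds of Kuzborskij & Orabona (2017). Other analyses of LOO assume weaker forms of stability (Kumar et al., 2013; Abou-Moustafa & Szepesvári, 2019) or a model for the design (Rad et al., 2020; Patil et al., 2021). Classification raises a further obstacle: even for the majority vote, the mean squared error of LOO can be of order $m^{-1/2}$ rather than $m^{-1}$ (Nachum et al., 2025). For posteriors, LOO is a standard tool (Gelfand et al., 1992; Vehtari et al., 2017), justified asymptotically for a fixed model by Watanabe (2010). We give a finite-sample guarantee in which neither the model size nor the distribution appears.

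Let $\mathcal W\subseteq\mathbb R^d$ be convex, let $\pi$ be a probability measure on $\mathcal W$, and let $\ell(w,z)\ge0$ be a training loss. All given sets and functions are measurable. For a finite list $U=(z_1,\dots,z_n)$, write $\ell_i=\ell(\cdot,z_i)$ and define the Gibbs posterior $Q_U$ by

$$L_U=\sum_i\ell_i,\qquad Z(U)=\int e^{-L_U}\,d\pi,\qquad dQ_U=\frac{e^{-L_U}}{Z(U)}\,d\pi .$$

Means and variances under $Q_U$ are denoted by $\langle\cdot\rangle_U$ and $\operatorname{Var}_U$. The prior stays fixed when examples are removed or added, as $m\lambda$ does in Lemma 1 of the Correction. We use two assumptions.

**(A1)** The prior is log-concave: it has a log-concave density on an affine subspace, or it is a point mass.

**(A2)** There are $\tau,\eta>0$ such that $0\le\ell\le\tau$ and, for all $w,w'\in\mathcal W$ and all $z$,

$$\frac{\ell(w,z)+\ell(w',z)}2-\ell\Big(\frac{w+w'}2,z\Big)\ \ge\ \frac\eta8\big(\ell(w,z)-\ell(w',z)\big)^2 .$$

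An $a$-strongly convex, $b$-Lipschitz function of an affine prediction satisfies this inequality with $\eta=a/b^2$. This covers the square and logistic losses with bounded predictions and labels. More generally, every bounded exp-concave loss satisfies (A2). Indeed, if $e^{-\beta\ell}$ is concave, we may assume $\beta\le1/\tau$. Writing $D$ for the difference of the two losses, the left side is then at least $\beta^{-1}\ln\cosh(\beta D/2)\ge\beta D^2/16$.

The LOO importance weights (Gelfand et al., 1992) are

$$\rho_i^U(w)=\frac{dQ_{U^{\setminus i}}}{dQ_U}(w)=e^{\ell_i(w)}\frac{Z(U)}{Z(U^{\setminus i})}=\frac{e^{\ell_i(w)}}{\langle e^{\ell_i}\rangle_U}.\tag{2}$$

They have mean one under $Q_U$, and under (A2) they are at most $e^\tau$. Throughout, $\kappa=e^{2\tau}/\eta$.

Lemma 1 of the Correction bounds the effect of one deletion on a fresh prediction. The following lemma bounds the effects of all deletions together, on an arbitrary function of the hypothesis. An inequality of the same shape holds for bagging, where each fit omits part of the sample (Soloff et al., 2024).

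**Lemma 1.** *Under (A1) and (A2), for every list $U$ and every bounded $g:\mathcal W\to\mathbb R$,*

$$\sum_i\big(\langle g\rangle_{U^{\setminus i}}-\langle g\rangle_U\big)^2\le\kappa\operatorname{Var}_U(g).$$

*Proof.* The $i$-th difference is $v_i=\operatorname{Cov}_U(g,\rho_i^U)$. By the Cauchy–Schwarz inequality and Lemma 2 below,
$$\|v\|^2=\operatorname{Cov}_U\Big(g,\sum_iv_i\rho_i^U\Big)\le\sqrt{\kappa\operatorname{Var}_U(g)}\,\|v\|.\qquad\square$$

**Lemma 2.** *Under (A1) and (A2), for every list $U$ and every vector $v$, the function $F=\sum_iv_i(\rho_i^U-1)$ satisfies*

$$\langle F^2\rangle_U\le\kappa\|v\|^2,\qquad \langle e^F\rangle_U\le e^{\kappa\|v\|^2}.$$

*Proof.* We follow the method of Maurey (1991). The Prékopa–Leindler inequality (Prékopa, 1973) states, for log-concave $\pi$, that nonnegative functions with $h(\frac{w+w'}2)\ge\sqrt{h_1(w)h_2(w')}$ for all $w,w'$ satisfy $(\int h\,d\pi)^2\ge\int h_1\,d\pi\int h_2\,d\pi$.

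Let $D^2=\sum_i(\ell_i(w)-\ell_i(w'))^2$. By (2), $F(w)-F(w')\le e^\tau\|v\|D$. Summing (A2) over $U$ gives

$$\frac{F(w)-F(w')}2-\frac{L_U(w)+L_U(w')}2+L_U\Big(\frac{w+w'}2\Big)\le\frac{e^\tau\|v\|D}2-\frac{\eta D^2}8\le\frac{\kappa\|v\|^2}2 .$$

So we may take $h_1=e^{F-L_U}$, $h_2=e^{-F-L_U}$ and $h=e^{\kappa\|v\|^2/2-L_U}$. This yields

$$\langle e^F\rangle_U\langle e^{-F}\rangle_U\le e^{\kappa\|v\|^2}.$$

Since $\langle F\rangle_U=0$, Jensen's inequality gives $\langle e^{-F}\rangle_U\ge1$, which proves the second claim. For the first, replace $v$ by $tv$ in the last display and compare the terms of order $t^2$ as $t\to0$. $\square$

## 2. HTL Guarantees through Reweighting

Fix an evaluation loss $\phi(w,z)\in[0,1]$ before seeing the sample, and let $R(w)=\mathbb E_{z\sim\mu}\phi(w,z)$. The function $\phi$ need not be continuous or related to $\ell$.

**Algorithm 1.** *Draw one $w\sim Q_S$. Output $w$ together with the risk estimate*

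$$\hat R(w)=\frac1m\sum_{i=1}^m\rho_i^S(w)\,\phi(w,z_i).$$

The posterior mean of this estimate is the usual LOO error of the randomized learner:

$$\hat R^{\rm loo}:=\frac1m\sum_i\langle\phi(\cdot,z_i)\rangle_{S^{\setminus i}}=\langle\hat R\rangle_S .$$

Our main theorem shows that $\hat R(w)$ tracks the risk of the particular hypothesis that was drawn.

**Theorem 1.** *Assume (A1) and (A2), and put $K=4e^\tau(1+\kappa+2\tau\kappa)$. For every $\mu$, $m\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and $w$,*

$$|R(w)-\hat R(w)|\le\varepsilon\hat R(w)+\frac{6K\ln(2/\delta)}{\varepsilon m}.\tag{3}$$

*Also, with probability at least $1-\delta$ over $S$,*

$$|\langle R\rangle_S-\hat R^{\rm loo}|\le\varepsilon\hat R^{\rm loo}+\frac{18K\ln(2/\delta)}{\varepsilon m}.\tag{4}$$

We now specialize to least squares transfer. Let the inputs lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Assume $|y|\le B$ and $\|f'\|_\infty<\infty$, and fix $0<C<\infty$. Put

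$$f_w(x)=f'(x)+x^\top w,\qquad \mathcal W=\Big\{w:\sup_{x\in\mathcal X}|x^\top w|\le C\Big\},\qquad M=(B+\|f'\|_\infty+C)^2 .$$

Let $\Omega$ be an even convex regularizer, and let $\lambda\ge0$ be such that $e^{-m\lambda\Omega/M}$ can be normalized to a probability density $\pi$ on $\mathcal W$.

**Algorithm 2.** *Form the posterior*

$$dQ_S(w)\propto\exp\left(-\frac mM\Big[\frac1m\sum_{i=1}^m(f_w(x_i)-y_i)^2+\lambda\Omega(w)\Big]\right)dw,\qquad w\in\mathcal W.$$

*For regression, output the deterministic predictor $\bar f_S(x)=\langle f_w(x)\rangle_S$. For classification, output the sign of $f_w$ for one draw $w\sim Q_S$.*

With $\Omega(w)=\|w\|^2$, $\lambda>0$ and no constraint, $Q_S$ is a Gaussian centered at the RLS solution. Kuzborskij and Orabona take its mean and then truncate the prediction. Algorithm 2 restricts the predictions first and then takes the mean.

Define $V=R_\mu(f')+\mathbb E_{w\sim\pi}\mathbb E_x(x^\top w)^2$. We always have $V\le R_\mu(f')+C^2$. For $\Omega(w)=\|w\|^2$ and $\lambda>0$, we also have

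$$V\le R_\mu(f')+\frac M{2m\lambda}.\tag{5}$$

This holds because $x^\top w$ has variance at most $\|x\|^2/a$ under an $a$-strongly log-concave measure (Brascamp & Lieb, 1976).

**Theorem 2.** *In the setting of Algorithm 2, let $p=\ln(2/\delta)$ with $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, with absolute constants in $\mathcal O(\cdot)$.*

*(a) For the posterior mean,*
$$\Big|R_\mu(\bar f_S)-\frac1m\sum_i(\bar f_{S^{\setminus i}}(x_i)-y_i)^2\Big|=\mathcal O\left(\sqrt{\frac{MVp}m}+\frac{Mp}m\right).$$

*(b) If $y\in\{-1,1\}$ and $\phi(w,z)=\mathbb 1\{yf_w(x)\le0\}$, then for the drawn classifier,*
$$|R(w)-\hat R(w)|=\mathcal O\left(\sqrt{\frac{Vp}m}+\frac{\sqrt M\,p}m\right).$$

For the quadratic regularizer, a one-sided bound holds without any constraint, and the weights have a closed form. Let $X=[x_1,\dots,x_m]$ and $\tilde y_i=y_i-f'(x_i)$, and put

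$$\hat w_S=(XX^\top+m\lambda I)^{-1}X\tilde y,\qquad G=m\lambda\,(X^\top X+m\lambda I)^{-1}.$$

**Theorem 3.** *Let $\mu$ be any distribution on $\mathbb R^d\times\mathbb R$, let $f'$ be any source, and let $\lambda,\sigma>0$. Draw $w\sim\mathcal N(\hat w_S,\sigma^2(XX^\top+m\lambda I)^{-1})$. Suppose that $\phi\in[0,1]$ and that $\phi(w,z)=1$ whenever $|f_w(x)-y|>\sigma$. Put*

$$\rho_i=\sqrt{G_{ii}}\exp\left(\frac{(f_w(x_i)-y_i)^2-(G\tilde y)_i^2/G_{ii}}{2\sigma^2}\right),\qquad \check R=\Big(1-\frac1m\sum_i\rho_i\big(1-\phi(w,z_i)\big)\Big)_+ .$$

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$(1-\check R)\big(R(w)-\check R\big)\le7\sqrt{\frac{\ln(1/\delta)}m}.$$

On this event, $\check R\le1/2$ implies $R(w)\le\check R+14\sqrt{\ln(1/\delta)/m}$. Before the positive part is taken, the posterior mean of $\check R$ is exactly $\hat R^{\rm loo}$. The theorem covers the truncated square loss $\min\{1,(f_w(x)-y)^2/\sigma^2\}$. With $\sigma=1$ it also covers $\mathbb 1\{|f_w(x)-y|\ge1\}$, which dominates the classification error for labels $\pm1$.

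### 2.1. Implications and Limits of the Results

The first implication concerns the rate. If $\hat R(w)\le r$ for a fixed $r$, the best choice of $\varepsilon$ in (3) gives a deviation of order $\sqrt{rp/m}+p/m$. A point-mass prior makes $\hat R$ an average of i.i.d. losses, so this order cannot be improved.

For the quadratic regularizer and fixed $M$ and $\delta$, Theorem 2 and (5) give the rate

$$\sqrt{\frac{R_\mu(f')}m}+\min\Big\{\frac1{m\sqrt\lambda},\frac1{\sqrt m}\Big\}+\frac1m .$$

Up to constants, this is at most the rate in (1) when $\lambda\le1$ and $R_\mu(f')\ge1/m$. It remains $\mathcal O(m^{-1/2})$ as $\lambda\to0$.

The second implication is that the learner may overfit. In Algorithm 2, take $x$ uniform on the basis vectors of $\mathbb R^d$ with $d=m^3$, and set $y=B=C=1$, $f'=0$ and $\lambda=0$. Unseen coordinates of $w$ are uniform on $[-1,1]$, while those seen once have density proportional to $e^{-(t-1)^2/4}$. The expected generalization gap therefore stays bounded away from zero. Theorem 2 still gives the rate $m^{-1/2}$.

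The third implication concerns the choice of a source by LOO, as practiced by Tommasi et al. (2010).

**Corollary 1.** *Run Algorithm 1 on the same sample for $N$ fixed triples $(\pi,\ell,\phi)$, each satisfying (A1) and (A2) with the same $\tau,\eta$. Let $R_j$ be the risk of the $j$-th output, and let $\hat\jmath$ minimize the estimated risk. For $\varepsilon\in(0,1/2]$, with probability at least $1-\delta$,*

$$R_{\hat\jmath}\le(1+4\varepsilon)\min_jR_j+\frac{24K\ln(2N/\delta)}{\varepsilon m}.$$

*Proof.* By a union bound, (3) holds for all $j$ with additive term $\xi=6K\ln(2N/\delta)/(\varepsilon m)$. Hence, for every $j$,
$$R_{\hat\jmath}\le(1+\varepsilon)\hat R_j+\xi\le\frac{1+\varepsilon}{1-\varepsilon}(R_j+\xi)+\xi.\qquad\square$$

The candidates may include the sources themselves, as point masses, and the learner with $f'=0$. The corollary then bounds negative transfer against the realized risks of all of them, with no data held out.

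Lemma 1 also gives a guarantee for the logarithmic score used in Bayesian LOO.

**Corollary 2.** *Under (A1) and (A2), let $q(U,z)=-\ln\langle e^{-\ell(\cdot,z)}\rangle_U$. For $m\ge2$,*

$$\mathbb E_S\Big(\frac1m\sum_iq(S^{\setminus i},z_i)-\mathbb E_zq(S,z)\Big)^2\le\frac{\tau^2+e^{2\tau}\kappa}m .$$

*Proof.* The logarithm is $e^\tau$-Lipschitz on $[e^{-\tau},1]$. For an i.i.d. list $U$ of length $n$, Lemma 1 and symmetry give
$$\mathbb E\big(q(U,z)-q(U^{\setminus i},z)\big)^2\le\gamma_n:=\frac{e^{2\tau}\kappa}{4n}.$$
We continue as in Kumar et al. (2013). Let $g_i=q(S^{\setminus i},z_i)-\mathbb E_zq(S^{\setminus i},z)$, and define $g_1',g_2'$ in the same way with both $z_1$ and $z_2$ removed from the training list. Both $g_i$ and $g_i'$ have mean zero over $z_i$. Moreover, $g_1'$ does not involve $z_2$, and $g_2'$ does not involve $z_1$. Hence
$$\mathbb Eg_1g_2=\mathbb E(g_1-g_1')(g_2-g_2')\le\gamma_{m-1}.$$
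Since $\mathbb Eg_1^2\le\tau^2/4$, we obtain $\mathbb E(\frac1m\sum_ig_i)^2\le(\tau^2+e^{2\tau}\kappa)/(4m)$. The remaining term, $\frac1m\sum_i\mathbb E_z[q(S^{\setminus i},z)-q(S,z)]$, has second moment at most $\gamma_m$. Conclude with $(a+b)^2\le2a^2+2b^2$. $\square$

Three examples show the limits of Theorem 1.

*The draw cannot be replaced by the minimizer.* Let $\mu$ be the point mass at $(1,1)$, and take $\lambda=1$ and $f'\equiv-1+\frac1{2m}$. With $m\lambda$ fixed, RLS transfer on $n$ examples predicts $(n-m+\frac12)/(n+m)$. Its classification risk at $n=m$ is $0$, while its LOO classification error is $1$.

*Log-concavity cannot be dropped.* Keep this $\mu$, and take $\mathcal W=[0,1]$ and $\ell=\phi=(w-1)^2$. Let $\pi$ be supported on $\{0,1\}$ with $\pi(\{1\})/\pi(\{0\})=e^{-m}$. Then $\langle R\rangle_S=1/2$, while $\hat R^{\rm loo}=e/(1+e)$.

*The dependence on $\tau$ must be exponential.* Let $x$ be uniform on the basis vectors of $\mathbb R^d$ with $d=m^3$. On $[-1,1]^d$, take $\ell=\tau(x^\top w-1)^2/4$ and $d\pi\propto e^{-\tau\|w\|^2/4}dw$, so that $\eta=1/(2\tau)$. Unseen coordinates are truncated Gaussians with mode $0$, and those seen once have mode $1/2$. Each falls on the wrong side of $1/4$ with probability $\mathcal O(e^{-\tau/64})$. Let $\phi$ indicate that at least $m$ coordinates exceed $1/4$, and set $\tau=256\ln m$. A union bound gives $\mathbb E\langle R\rangle_S=1-\mathcal O(1/m)$ and $\mathbb E\hat R^{\rm loo}=\mathcal O(1/m)$. Thus (4) requires $K$ to be at least of order $m=e^{\tau/256}$.

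### 2.2. Proof of Theorem 1

For a sample $S$ of any length, put

$$a_i=\phi(w,z_i)\rho_i^S(w),\qquad A(S)=\sum_ia_i,$$

where the dependence on $w$ is suppressed. At length $m$ we have $A(S)=m\hat R(w)$. Let $\mathbb E_n$ denote expectation over $S\sim\mu^n$ and $w\sim Q_S$.

The proof iterates an identity between consecutive sample sizes. Deleting examples shows that $A$ is not too large, and adding examples shows that it is not too small. The identity is a fixed-size analogue of the Georgii–Nguyen–Zessin formula, which underlies the inverse-intensity weights of Stoyan & Grabarnik (1991) for point processes. Deriving tail bounds from such an identity is in the spirit of Chatterjee (2007).

**Lemma 3.** *Let $\pi$ be any prior and $\ell$ any finite nonnegative loss. For every $\Psi\ge0$ and $n\ge1$,*

$$\mathbb E_n\sum_ja_j\Psi(S^{\setminus j},w)=n\,\mathbb E_{n-1}\big[R(w)\Psi(S,w)\big].\tag{6}$$

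*Suppose further that $\Phi_0=1$ and that nonnegative functions $\Phi_1,\dots,\Phi_k$ satisfy*

$$\Phi_r(S,w)\le\sum_ja_j\Phi_{r-1}(S^{\setminus j},w)\tag{7}$$

*for all samples of length at most $m$. Then for $p>0$, at length $m$, we have $\Phi_k\le e^p(mR(w))^k$ with probability at least $1-e^{-p}$.*

*Proof.* The weight $\rho_j^S$ changes the law of $w$ to $Q_{S^{\setminus j}}$. Under this law $z_j$ is independent of $(S^{\setminus j},w)$, and integrating it out replaces $\phi(w,z_j)$ by $R(w)$. This proves (6).

For $s>0$ and $1\le n\le m$, (6) and (7) give

$$\mathbb E_n\frac{\Phi_r}{(R+s)^r}\le m\,\mathbb E_{n-1}\frac{\Phi_{r-1}}{(R+s)^{r-1}} .$$

By (7), $\Phi_r$ vanishes on the empty sample for $r\ge1$. Iteration therefore gives $\mathbb E_m[\Phi_k/(R+s)^k]\le m^k$, even when $k>m$. Apply Markov's inequality and let $s\downarrow0$. $\square$

For the rest of this subsection, assume (A1) and (A2) and put $K_0=e^\tau(1+\kappa)$. We allow an auxiliary list $T$ of examples that enter the posterior but are not evaluated. With $S+T$ denoting concatenation, define

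$$a_i^T=\phi(w,z_i)\rho_i^{S+T}(w),\qquad A(S,T)=\sum_{i\in S}a_i^T .$$

Since $0\le a_i^T\le e^\tau$, we have $\|a^T\|^2\le e^\tau A(S,T)$.

**Lemma 4.** *For all $S,T,w$, there is a vector $\Delta$ with $\|\Delta\|\le(1+\kappa)\|a^T\|$ such that*

$$A(S^{\setminus j},T)\ge A(S,T)-\Delta_j\quad\text{for all }j\in S.\tag{8}$$

*Moreover,*

$$A(S,T)-A(S)\le2\sqrt{\tau e^\tau\kappa\,|T|\,A(S,T)}.\tag{9}$$

*Proof.* Let $U=S+T$, and let $\Gamma$ be the covariance matrix of $(\rho_i^U)_{i\in S}$ under $Q_U$. Lemma 2 gives $0\preceq\Gamma\preceq\kappa I$. For $i\ne j$, (2) yields

$$\rho_i^{U^{\setminus j}}=\frac{e^{\ell_i}}{\langle e^{\ell_i}\rho_j^U\rangle_U}=\frac{\rho_i^U}{1+\Gamma_{ij}}\ge(1-\Gamma_{ij})\rho_i^U .$$

Multiply by $\phi(w,z_i)$ and sum over $i\ne j$. Since $\Gamma_{jj}a_j^T\ge0$, this proves (8) with $\Delta=(I+\Gamma)a^T$.

For (9), regard $a^T$ as a fixed vector and define the function $F=\sum_ia_i^T(1-\rho_i^S)$ on $\mathcal W$. By (2), $a_i=a_i^T\langle\rho_i^S\rangle_U$, so the left side of (9) equals $\langle F\rangle_U$. Since $dQ_U/dQ_S\le e^{\tau|T|}$, Lemma 2 gives, for every $s>0$,

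$$s\langle F\rangle_U\le\ln\langle e^{sF}\rangle_U\le\tau|T|+\kappa s^2\|a^T\|^2 .$$

Optimizing over $s$ proves (9). $\square$

To show that $A$ is not too small, we use negative powers of it. The difficulty is that (8) allows a single deletion to reduce $A$ by order $\sqrt A$. We therefore pass to a nearby envelope that can decrease only slowly.

**Lemma 5.** *For every integer $k\ge1$, there is a measurable function $H(S)=H(S,w)$ such that $0<H(S)\le A(S)+Kk$ and, for all $S$, $w$ and $1\le r\le k$,*

$$\sum_ja_jH(S^{\setminus j})^{-r}\le H(S)^{1-r}.\tag{10}$$

*Proof.* Define

$$H_T(S)=e^{-|T|/(4k)}\big(A(S,T)+4kK_0\big),\qquad H(S)=\sup_TH_T(S),$$

where $T$ ranges over all finite lists, including the empty one. For each length $|T|$, the value $H_T(S)$ depends on $T$ only through $e^{-L_T}\in L^1(\pi)$, and does so continuously. This space is separable, so a fixed countable family of lists gives the same supremum. Hence $H$ is measurable.

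We first bound $H$. For $t=|T|\ge1$, put $\theta=t/(8k+t)$. By (9),

$$A(S,T)-A(S)\le\theta A(S,T)+\tau e^\tau\kappa\,t/\theta .$$

Rearranging and multiplying by $1-\theta$ gives

$$(1-\theta)^2A(S,T)\le A(S)+8k\tau e^\tau\kappa .$$

Since $e^{-t/(4k)}\le(1-\theta)^2$ and $K=4K_0+8\tau e^\tau\kappa$, we obtain $H_T(S)\le A(S)+Kk$. The same bound is immediate for the empty list.

To prove (10), fix any $T$ with $H_T(S)\ge H_\emptyset(S)=A(S)+4kK_0$. Put $D=A(S,T)+4kK_0$, so that $D\ge A(S,T)$ and $D\ge H_T(S)\ge A(S)$. We bound $H(S^{\setminus j})$ from below in two ways. Keeping $T$ and using (8) gives

$$H(S^{\setminus j})\ge H_T(S)\big(1-|\Delta_j|/D\big).$$

Alternatively, we can move $z_j$ into $T$. This leaves the posterior unchanged, so

$$H(S^{\setminus j})\ge H_T(S)\,e^{-1/(4k)}\big(1-a_j^T/D\big)\ge H_T(S)\Big(1-\frac1{2k}\Big),$$

where we used $a_j^T/D\le1/(4k)$.

Let $u_j=\min\{|\Delta_j|/D,\,1/(2k)\}$. Since $ru_j\le1/2$,

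$$(1-u_j)^{-r}\le(1-ru_j)^{-1}\le1+2k|\Delta_j|/D .$$

Lemma 4 also gives $\|a\|\|\Delta\|\le K_0\sqrt{A(S)A(S,T)}\le K_0D$. Consequently,

$$\sum_ja_jH(S^{\setminus j})^{-r}\le H_T(S)^{-r}\big(A(S)+2kK_0\big)\le H_T(S)^{1-r}.$$

Letting $H_T(S)$ approach $H(S)$ proves (10). $\square$

*Proof of Theorem 1.* Put $p=\ln(2/\delta)$ and $k=\lceil2p/\varepsilon\rceil$. Then $p/k\le\varepsilon/2$. Also $k\le3p/\varepsilon$, because $2p/\varepsilon>4/3$.

We first bound the risk from above. For $n\ge m$ and $1\le r\le k$, (6) and (10) give

$$\mathbb E_n\Big(\frac RH\Big)^r=\frac1{n+1}\mathbb E_{n+1}\Big[R^{r-1}\sum_ja_jH(S^{\setminus j})^{-r}\Big]\le\frac1m\,\mathbb E_{n+1}\Big(\frac RH\Big)^{r-1}.$$

After $k$ steps, $\mathbb E_m(mR/H)^k\le1$. By Markov's inequality and Lemma 5, with probability at least $1-\delta/2$,

$$R(w)\le e^{\varepsilon/2}\Big(\hat R(w)+\frac{Kk}m\Big)\le(1+\varepsilon)\hat R(w)+\frac{2Kk}m .\tag{11}$$

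For the other direction, take $\Phi_r=(A-(r-1)K_0)_+^r$ for $r\ge1$. Condition (7) is immediate if $r=1$ or $A(S)=0$. Otherwise, (8) with $T$ empty gives

$$\sum_j\frac{a_j}{A(S)}A(S^{\setminus j})\ge A(S)-\frac{(1+\kappa)\|a\|^2}{A(S)}\ge A(S)-K_0 .$$

The function $\Phi_{r-1}$ is convex and nondecreasing in $A$, so Jensen's inequality yields

$$\sum_ja_j\Phi_{r-1}(S^{\setminus j})\ge A(S)\big(A(S)-(r-1)K_0\big)_+^{r-1}\ge\Phi_r(S).$$

By Lemma 3, with probability at least $1-\delta/2$,

$$R(w)\ge e^{-\varepsilon/2}\Big(\hat R(w)-\frac{Kk}m\Big)_+\ge(1-\varepsilon)\hat R(w)-\frac{Kk}m .\tag{12}$$

Together, (11) and (12) prove (3).

Finally, let $Y=\frac{\varepsilon m}{6K}(|R-\hat R|-\varepsilon\hat R)$. Since (3) holds for every $\delta$, we have $\Pr(Y>t)\le2e^{-t}$ for all $t$. Therefore

$$\mathbb Ee^{\langle Y\rangle_S/2}\le\mathbb Ee^{Y/2}\le\int_0^\infty\min\{1,2u^{-2}\}\,du=2\sqrt2 .$$

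With probability at least $1-\delta$, it follows that $\langle Y\rangle_S\le\ln(8/\delta^2)\le3p$. This implies (4). $\square$

### 2.3. Proof of Theorem 2

The prior satisfies (A1), and $\ell=(f_w(x)-y)^2/M$ satisfies (A2) with $\tau=1$ and $\eta=1/2$.

Let $\bar L=\int L_S\,d\pi$. This is a sum of $m$ i.i.d. variables in $[0,1]$. Its mean is $mV/M$, because $\pi$ is symmetric. By Jensen's inequality, $\langle e^{L_S}\rangle_S=1/Z(S)\le e^{\bar L}$, and hence also $\langle L_S\rangle_S\le\bar L$. Using $e^t\le1+2t$ on $[0,1]$, we get

$$\mathbb E_me^{L_S(w)}\le\mathbb Ee^{\bar L}\le e^{2mV/M}.$$

Put $r=e(2V+Mp/m)$. By Markov's inequality, each of the bounds

$$eM\,L_S(w)/m\le r,\qquad eM\,\bar L/m\le r\tag{13}$$

holds with probability at least $1-\delta/2$.

For (b), note that $\phi\le M\ell$ and $\rho_i^S\le e$. The first bound in (13) thus gives $\hat R(w)\le r$. Apply (3) with failure probability $\delta/2$ and $\varepsilon=\sqrt{p/(mr)}$, which is at most one since $M\ge1$. The resulting deviation is $\mathcal O(\sqrt{rp/m})$, as claimed.

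For (a), consider two independent posterior draws $(w,w')$. Their joint law is the Gibbs posterior for the prior $\pi\otimes\pi$ and the loss $\ell(w,z)+\ell(w',z)$. These satisfy (A1) and (A2) with $\tau=2$ and $\eta=1/4$. Let $\phi_+$ and $\phi_-$ be the positive and negative parts of $(f_w(x)-y)(f_{w'}(x)-y)/M$. For every list $U$,

$$M\langle\phi_+-\phi_-\rangle_U=(\bar f_U(x)-y)^2 .$$

By the Cauchy–Schwarz inequality and the second bound in (13), the LOO errors of $\phi_+$ and $\phi_-$ sum to at most

$$\frac1m\sum_i\langle\ell_i\rangle_{S^{\setminus i}}\le\frac em\langle L_S\rangle_S\le\frac rM ,$$

where $\ell_i$ and $L_S$ refer to a single draw. Apply (4) to each of $\phi_+$ and $\phi_-$, with failure probability $\delta/4$ and $\varepsilon=\sqrt{Mp/(mr)}\le1$. Adding the two bounds and multiplying by $M$ gives $\mathcal O(\sqrt{Mrp/m})$. $\square$

### 2.4. Proof of Theorem 3

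The law of $w$ is the Gibbs posterior for $\pi=\mathcal N(0,\frac{\sigma^2}{m\lambda}I)$ and $\ell=(f_w(x)-y)^2/(2\sigma^2)$. We apply Lemma 3 to the evaluation loss $1-\phi$, whose risk is $1-R(w)$. Thus

$$a_i=c_i\frac{Z(S)}{Z(S^{\setminus i})},\qquad c_i=(1-\phi(w,z_i))e^{\ell_i(w)}\in[0,\sqrt e\,].$$

Consider a sample of any length $n\le m$, with $m\lambda$ fixed in the definition of $G$. Then $0\prec G\preceq I$, and $Z(S)$ is $(2\pi\sigma^2)^{n/2}$ times the density of $\mathcal N(0,\sigma^2G^{-1})$ at $\tilde y$. The Gaussian conditioning formula gives, for every index set $J$,

$$\frac{Z(S)}{Z(S^{\setminus J})}=\sqrt{\det G_{JJ}}\,\exp\Big(-\frac{(G\tilde y)_J^\top G_{JJ}^{-1}(G\tilde y)_J}{2\sigma^2}\Big).\tag{14}$$

The case $|J|=1$ shows that the weights in the theorem are those of (2).

Write $u_i$ and $u_{ij}$ for (14) with $J=\{i\}$ and $J=\{i,j\}$, where $i\ne j$. Put

$$s_i=\frac{(G\tilde y)_i}{\sigma\sqrt{G_{ii}}},\qquad h_i=s_ie^{-s_i^2/2},\qquad P_{ij}=\frac{G_{ij}}{\sqrt{G_{ii}G_{jj}}} .$$

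For $i\ne j$ and $q=(s_i^2+s_j^2)/2$, we have

$$\frac{u_{ij}}{\sqrt{G_{ii}G_{jj}}}=e^{-q}\sqrt{1-P_{ij}^2}\,\exp\Big(\frac{P_{ij}s_is_j-P_{ij}^2q}{1-P_{ij}^2}\Big)\ge e^{-q}\big(1+P_{ij}s_is_j-P_{ij}^2(1+q)\big).$$

Here we used $\sqrt t\ge t$ on $[0,1]$ and then $e^t\ge1+t$. Since $(1+q)e^{-q}\le1$,

$$u_{ij}\ge u_iu_j+G_{ij}h_ih_j-G_{ij}P_{ij}.\tag{15}$$

For $i=j$, the right side equals $G_{ii}((1+s_i^2)e^{-s_i^2}-1)\le0$. So (15) holds for all pairs if we set $u_{ii}=0$.

Let $\circ$ denote the entrywise product. The matrix $P$ is positive semidefinite with unit diagonal, so the Schur product theorem gives $I-G\circ P=(I-G)\circ P\succeq0$. Multiplying (15) by $c_ic_j$ and summing, we obtain

$$\sum_ja_jA(S^{\setminus j})=\sum_{i,j}c_ic_ju_{ij}\ge A^2+(c\circ h)^\top G(c\circ h)-c^\top(G\circ P)c\ge A^2-em,\tag{16}$$

where $A=A(S)$.

Take $\Phi_r=(A^2-2(r-1)em)_+^{r/2}$ for $r\ge1$. Each is convex and nondecreasing in $A\ge0$. Condition (7) is immediate if $r=1$ or $A^2\le em$. Otherwise, we use Jensen's inequality, (16), and $(A-em/A)^2\ge A^2-2em$ to get

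$$\sum_ja_j\Phi_{r-1}(S^{\setminus j})\ge A\,\big(A^2-2(r-1)em\big)_+^{(r-1)/2}\ge\Phi_r(S).$$

Now let $p=\ln(1/\delta)$, $k=\lceil\sqrt{mp/e}\,\rceil$ and $\xi=\sqrt{ep/m}$. Then $p/k\le\xi$ and $(k-1)e/m\le\xi$. Since $1-\check R=\min\{1,A/m\}$, Lemma 3 gives, with probability at least $1-\delta$,

$$(1-R(w))^2\ge e^{-2\xi}\big((1-\check R)^2-2\xi\big)_+\ge(1-\check R)^2-4\xi .$$

If $R(w)\le\check R$, the claim is trivial. Otherwise,

$$(1-\check R)(R(w)-\check R)\le(1-\check R)^2-(1-R(w))^2\le4\xi\le7\sqrt{p/m}.\qquad\square$$

## 3. Conclusions

For a log-concave prior and a bounded exp-concave training loss, one posterior draw and its reweighted training error satisfy, with probability at least $1-\delta$,

$$|R(w)-\hat R(w)|\le\varepsilon\hat R(w)+\mathcal O\Big(\frac{\ln(2/\delta)}{\varepsilon m}\Big).$$

This is the guarantee of an independent test set, up to a constant determined by the training loss. We have not tried to optimize that constant. In least squares transfer, it gives LOO guarantees for regression and classification that hold for every even convex regularizer, survive overfitting, and improve with the quality of the source.

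These results concern posterior draws and posterior means. They are not bounds for the truncated minimizer analyzed by Kuzborskij and Orabona. The two-sided results also require the training loss to be bounded on the whole class, and Theorem 3 removes this requirement only for Gaussian posteriors and only in one direction. Whether a two-sided bound at the test-set rate holds for unconstrained logistic regression is an open question.

## References

Abou-Moustafa, K. and Szepesvári, C. An exponential Efron–Stein inequality for $L_q$ stable learning rules. In *ALT*, 2019.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

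Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

Chatterjee, S. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

Gelfand, A. E., Dey, D. K., and Chang, H. Model determination using predictive distributions with implementation via sampling-based methods. In *Bayesian Statistics 4*, 1992.

Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. Near-optimal bounds for cross-validation via loss stability. In *ICML*, 2013.

Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *ICML*, 2013.

Kuzborskij, I. and Orabona, F. Correction to "Stability and Hypothesis Transfer Learning". Erratum to the preceding paper.

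Kuzborskij, I. and Orabona, F. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 106, 2017.

Maurey, B. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

Nachum, I., Urbanke, R., and Weinberger, T. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

Nguyen-Cung, T. and Nguyen, B. T. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

Patil, P., Wei, Y., Rinaldo, A., and Tibshirani, R. J. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *AISTATS*, 2021.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Rad, K. R., Zhou, W., and Maleki, A. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. In *AISTATS*, 2020.

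Soloff, J. A., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

Stoyan, D. and Grabarnik, P. Second-order characteristics for stochastic structures connected with Gibbs point processes. *Mathematische Nachrichten*, 151, 1991.

Tommasi, T., Orabona, F., and Caputo, B. Safety in numbers: learning categories from few examples with multi model knowledge transfer. In *CVPR*, 2010.

Vehtari, A., Gelman, A., and Gabry, J. Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Statistics and Computing*, 27, 2017.

Watanabe, S. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11, 2010.
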